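\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[4]

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[A rounded Cram\'er formula]
{A rounded Cram\'er formula for moderate deviations of plug-in
estimators of diversity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the moderate deviation exponent of the plug-in estimator
$\sum_i g_n(\hat p_{n,i})$ on a countable alphabet, at any speed $b_n^2$
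with $1\ll b_n\ll\sqrt n$. Both the index and the distribution may vary
with $n$. The exponent is given by the entropy form of Cram\'er's formula
with one change: the expected number of letters whose contribution exceeds
a given level is rounded to an integer. If the largest letter probability
tends to zero, the formula holds for arbitrary functions $g_n$, on every
scale on which the estimator is exponentially tight. In this case it gives
a necessary and sufficient condition for the moderate deviation principle.
For general distributions it holds for all concave or convex $g_n$,
provided a Poissonized version of the estimator is exponentially tight.
The same formula describes all exponentially tight sums of independent
random variables. For Tsallis entropy, R\'enyi entropy and Hill numbers of
order $\alpha>1$, with largest probability of order $1/n$, we find the
exact speed at which the quadratic rate fails and the nonconvex rate that
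replaces it.
\end{abstract}

\maketitle

\section{Introduction}

Most numerical measures of the diversity of a population are built from a
sum $\sum_i g(p_i)$, where $p_i$ is the relative abundance of the $i$th
species, word or cell type. Species richness, Shannon's entropy, Simpson's
index and the power sums behind Tsallis entropy, R\'enyi entropy and Hill
numbers all have this form; see Patil and Taillie \cite{PT}. The plug-in
estimator replaces each $p_i$ by its sample proportion. To use it at a high
confidence level, one needs to know how fast the probability of a given
error tends to zero.

Grabchak and Zhang \cite{GZ} proved asymptotic normality of the plug-in
estimator on countable alphabets, allowing the distribution to change with
the sample size. Yu and Miao \cite{YM} obtained the corresponding moderate
deviation principle, with speed $b_n^2$ and rate $r^2/2$. They assumed that
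$g'$ is $\beta$-H\"older continuous with $\beta>1/2$ and that
$b_n=o(\sqrt n\,\sigma_n^{1/(2\beta-1)})$, where $\sigma_n^2$ is the
variance of the linear term. Berry--Esseen bounds were given in
\cite{YM2}. The method of \cite{YM} is linearization, so it cannot reach
the cases where $g$ is rough, where the linear term degenerates, or where
most letters are seen only a few times.

Outside the linear regime, results are available for particular statistics
and under particular moment conditions. Morris \cite{Mo} proved central
limit theorems for multinomial sums by viewing the counts as conditioned
Poisson variables. Kallenberg \cite{Ka}, Mirakhmedov \cite{Mi}, and Yu and
Miao \cite{YM3} studied deviations of goodness-of-fit statistics with a
growing number of cells, and Gao \cite{Ga} treated the coverage estimator.
Gamboa et al.\ \cite{GKP} considered conditioned sums of identically
distributed terms with exponential moments, and Klein et al.\ \cite{KLP}
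considered a conditioned sum without them. For Simpson's index on about $n$
nearly equiprobable letters, Gupta and Price \cite{GP} obtained the
Gaussian exponent at speeds between $\log n$ and $n^{1/13}$. Sk\'orski
\cite{Sk} recently proved Bernstein-type bounds for collision counts under
every distribution.

A general answer has to include several different mechanisms. A deviation
may come from a slight change in all letters, from a substantial change in
many letters, or from a few exceptional letters, and these may act together.
This difficulty is already present for sums of independent variables.
Nagaev \cite{Na} described the competition between a Gaussian deviation and
one large term for stretched exponential tails. For arbitrary identically
distributed terms, Hahn and Klass \cite{HK} determined the tail up to a
factor two in the exponent. For arbitrary independent terms, Hitczenko and
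Montgomery-Smith \cite{HM} determined it up to constants.

In this paper we show that one variational formula covers all these
mechanisms and gives the exact exponent. Cram\'er's exponent is the least
relative entropy of a product measure under which the mean of the statistic
reaches the required level. The mean is an integral of expected numbers of
exceedances, and we round these numbers to integers. When the largest letter
probability tends to zero, the resulting formula holds with no assumption on
$g$. The only hypothesis is then exponential tightness, which is necessary
for any deviation principle with a good rate function. For other
distributions, including fixed ones, we assume exponential tightness of a
Poissonized statistic and a continuity condition at the largest probability.
The latter is automatic for concave or convex $g$.

The upper bound on probabilities uses the conditioning argument of
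Csisz\'ar \cite{Cs}. For the lower bound we cut the exceedances into
portions of unit mass, as in the rounding method of Shmoys and Tardos
\cite{ST}, and we bound the entropy of the rounding by an inequality of
Gurvits \cite{Gu}. We also remove the Poissonization without losing the
usual factor $\sqrt n$, which is needed at speeds below $\log n$.

Section 2 contains the main results. Section 3 evaluates the formula in
three examples, and Section 4 contains the proofs.

\section{Main results}

For each $n$, let $\mathbf P_n=\{p_{n,i},i\ge1\}$ be a distribution on a
countable alphabet, numbered so that $p_{n,1}$ is the largest probability.
Zero probabilities are allowed. Let $\hat p_{n,i}$ be the sample proportions
in $n$ independent observations from $\mathbf P_n$. Given any function
$g_n:[0,\infty)\to\rr$ with $g_n(0)=0$, put
$$
\hat\theta_n=\sum_{i=1}^\infty g_n(\hat p_{n,i}).
$$
A function defined only on $[0,1]$ may be extended in any convenient way.
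Throughout, the moderate deviation scale satisfies
\begin{equation}\label{bn}
b_n\to\infty\quad\text{and}\quad b_n/\sqrt n\to0 .
\end{equation}
Let $t_n>0$ and $\mu_n\in\rr$ be arbitrary. For instance, $\mu_n$ may be the
true index $\sum_ig_n(p_{n,i})$. We want to find
$$
L_n(r)=-\frac1{b_n^2}\log\pp\big(\hat\theta_n-\mu_n\ge rt_n\big).
$$
A sequence of random variables $Z_n$ is called \emph{exponentially tight} if
$$
\lim_{x\to\infty}\limsup_{n\to\infty}\frac1{b_n^2}\log\pp(|Z_n|>x)=-\infty .
$$

Let $\pi_i$ be the Poisson law with mean $np_{n,i}$. Let $\xi=(\xi_i)$ have
the law $\pi=\bigotimes_i\pi_i$, and write $|\xi|=\sum_i\xi_i$. For a constant
$c_n$, define
$$
S_n=\frac1{t_n}\Big(\sum_ig_n(\xi_i/n)-c_n(|\xi|-n)-\mu_n\Big).
$$
Given $|\xi|=n$, this has the law of $(\hat\theta_n-\mu_n)/t_n$, whatever
$c_n$ is. Let $a_{n,i}$ be a median of $g_n(\xi_i/n)-c_n\xi_i$ under $\pi$.
It vanishes when $np_{n,i}<\log2$. Hence, for a constant $d_n$,
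$$
S_n=d_n+\sum_iX_i,\qquad X_i=\frac{g_n(\xi_i/n)-c_n\xi_i-a_{n,i}}{t_n}.
$$
We call $X_i$ the contribution of the $i$th letter. Relative entropy is
denoted by $H(\cdot|\cdot)$.

\begin{defn}
Let $\nu=\bigotimes_i\nu_i$ be a product probability measure with
$H(\nu|\pi)<\infty$. For $x>0$ put
$$
R_\nu^+(x)=\sum_i\nu_i(X_i>x),\qquad R_\nu^-(x)=\sum_i\nu_i(X_i<-x).
$$
The \emph{rounded mean} of $S_n$ under $\nu$ is
\begin{equation}\label{M}
M_n(\nu)=d_n+\int_0^\infty\Big(\big\lfloor R_\nu^+(x)\big\rfloor
-\big\lceil R_\nu^-(x)\big\rceil\Big)dx .
\end{equation}
\end{defn}

Finite entropy implies $\sum_i\nu_i(X_i\ne0)<\infty$. Thus $R_\nu^\pm$ are
bounded and vanish at infinity, and $M_n(\nu)\in[-\infty,\infty)$ is well
defined. Fix any sequence $w_n$ with
\begin{equation}\label{w}
\sqrt{n\log b_n}+b_n^2=o(w_n)\quad\text{and}\quad w_n=o(b_n\sqrt n).
\end{equation}
Such sequences exist by (\ref{bn}). The \emph{rounded Cram\'er exponent} is
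\begin{equation}\label{I}
I_n(r)=\frac1{b_n^2}\inf\Big\{\sum_iH(\nu_i|\pi_i):\ M_n(\nu)\ge r,\ \
\ee_\nu\big||\xi|-n\big|\le w_n\Big\},
\end{equation}
where the infimum is over product measures and $\inf\emptyset=\infty$.

We use two conditions. The first says that $t_n$ is not too small a scale.
The second concerns only the most probable letter.
\begin{itemize}
\item[(A)] $S_n$ is exponentially tight under $\pi$.
\item[(B)] Along any subsequence on which $p_{n,1}$ is bounded away from zero,
$$
g_n(j_n'/n)-g_n(j_n/n)-c_n(j_n'-j_n)=o(t_n)
$$
for all integers $j_n=np_{n,1}+O(b_n\sqrt n)$ and $j_n'=j_n+o(b_n\sqrt n)$.
\end{itemize}

\begin{thm}\label{thm1}
Assume {\rm(A)} and {\rm(B)}. Then for any $\eps,K>0$, for all large $n$
and all $r\in\rr$,
\begin{equation}\label{main}
\big(I_n(r-\eps)\wedge K\big)-\eps\ \le\ L_n(r)\wedge K\ \le\
\big(I_n(r+\eps)\wedge K\big)+\eps .
\end{equation}
Condition {\rm(B)} is void if $p_{n,1}\to0$. It follows from {\rm(A)} if each
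$g_n$ is concave or convex.
\end{thm}

The lower tail is obtained by changing the signs of $g_n$, $c_n$ and $\mu_n$.
We write $I_n^-$ for the resulting exponent, and $I_n^+=I_n$.

\begin{rem}
Without the rounding, (\ref{M}) is $\ee_\nu S_n$, and (\ref{I}) is the entropy
form of Cram\'er's exponent with a constraint on the sample size. That
exponent allows one to buy a small fraction of a very large contribution at
the same fraction of its cost, which no sample can do. This is why Cram\'er's
formula is useless for $g(x)=x^\alpha$ with $\alpha>1$. Theorem \ref{thm1}
says that rounding is the only correction needed.
\end{rem}

\begin{rem}
Let $g_n=g$ be Lipschitz continuous. This includes every $g$ on $[0,1]$ with
a $\beta$-H\"older derivative, for any $\beta>0$. Then (A) and (B) hold for
every sequence $\mathbf P_n$, with $t_n=b_n/\sqrt n$, $c_n=0$ and
$\mu_n=\sum_i\ee_\pi g(\xi_i/n)$. Indeed, if $f$ is $1$-Lipschitz, then
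symmetrization gives
$$
\log\ee_\pi e^{s(f(\xi_i)-\ee_\pi f(\xi_i))}\le2np_{n,i}(\cosh s-1).
$$
Condition (B) cannot simply be dropped. Take two equally likely letters, $n$
odd, $g_n(j/n)=1_{\{j\text{ odd}\}}$, $t_n=1$ and $c_n=\mu_n=0$. Then
$\hat\theta_n=1$, whereas $I_n(2)\to0$.
\end{rem}

Next we show that (A) is no restriction when the largest probability tends to
zero.

\begin{thm}\label{thm2}
Suppose $p_{n,1}\to0$, and let $g_n$ be arbitrary. Then
$(\hat\theta_n-\mu_n)/t_n$ is exponentially tight if and only if {\rm(A)}
holds for some sequence $c_n$.
\end{thm}

\begin{cor}\label{cor1}
Suppose $p_{n,1}\to0$, and let $g_n$ be arbitrary. Let
$I:(0,\infty)\to[0,\infty)$ be continuous with $I(r)\to\infty$ as
$r\to\infty$, for example $I(r)=r^2/2$. Then
$$
\lim_{n\to\infty}\frac1{b_n^2}\log\pp\big(|\hat\theta_n-\mu_n|>rt_n\big)=-I(r)
\quad\text{for all }r>0
$$
if and only if there is a sequence $c_n$ for which {\rm(A)} holds and
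$I_n^+(r)\wedge I_n^-(r)\to I(r)$ for all $r>0$.
\end{cor}

Under a condition of Lindeberg type, the variational problem has a closed
solution, of the form found by Nagaev \cite{Na} for identically distributed
terms.

\begin{cor}\label{cor2}
Suppose $p_{n,1}\to0$ and $\sum_i\ee_\pi g_n(\xi_i/n)^2<\infty$. With moments
taken under $\pi$, let
$$
\mu_n=\sum_i\ee g_n(\xi_i/n),\qquad
c_n=\frac1n\sum_i\Cov\big(g_n(\xi_i/n),\xi_i\big),
$$
and let $t_n=b_ns_n$, where $s_n^2=\sum_i\Var(g_n(\xi_i/n)-c_n\xi_i)>0$.
Assume that for every $K>0$ there is $\delta>0$ such that, for every $\eta>0$,
\begin{equation}\label{Lin}
b_n^2\sum_i\ee\Big[X_i^2e^{Kb_n^2(|X_i|\wedge\delta)};\
|X_i|>\eta b_n^{-2}\Big]\to0 .
\end{equation}
Assume also that
\begin{equation}\label{J}
\frac1{b_n^2}\log R_\pi^\pm(x)\to-J_\pm(x)\quad\text{for all }x>0,
\end{equation}
where $J_\pm(0)=0$ and each of $J_\pm$ is either infinite on $(0,\infty)$, or
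finite, continuous, concave and unbounded on $[0,\infty)$. Then for any $r>0$,
$$
\lim_{n\to\infty}\frac1{b_n^2}\log\pp\big(\pm(\hat\theta_n-\mu_n)>rt_n\big)
=-\min_{0\le y\le r}\Big\{\frac{(r-y)^2}2+J_\pm(y)\Big\}.
$$
\end{cor}

The part of the argument that produces the rounded mean uses only
independence. We state it separately.

\begin{thm}\label{thm3}
For each $n$, let $X_1,\dots,X_{k_n}$ be any independent real random variables
with median zero and laws $\pi_i$. Suppose that $b_n\to\infty$ and that
$S_n=d_n+\sum_iX_i$ is exponentially tight. Then {\rm(\ref{main})} holds with
$$
L_n(r)=-\frac{\log\pp(S_n\ge r)}{b_n^2},\qquad
I_n(r)=\frac1{b_n^2}\inf\Big\{\sum_iH(\nu_i|\pi_i):M_n(\nu)\ge r\Big\}.
$$
\end{thm}

\begin{rem}
The proofs do not change if $g_n$ also depends on the letter. Three
limitations should be noted. Both tails are measured on one scale, so a tail
that lives on a much smaller scale receives the exponent $\infty$. The case
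$b_n\asymp\sqrt n$ is not treated. Finally, we prove that (A) is necessary
only when $p_{n,1}\to0$.
\end{rem}

\section{Some examples}

In the first example the rounding determines the answer. In the second it has
no effect. In the third, an exceptional letter competes with all the others.

\begin{exa}
Let $\mathbf P_n$ be uniform on $n$ letters, and let $\hat\theta_n$ be the
number of letters observed at least $j_n$ times. Suppose that
$n\pi_1(\xi_1\ge j_n)=e^{-b_n^2}$ with $b_n$ as in (\ref{bn}). Take $t_n=1$
and $c_n=\mu_n=0$. Since $\pi(S_n\ge k)\le e^{-kb_n^2}$, condition (A) holds.
Here $M_n(\nu)=\lfloor\rho\rfloor$, where $\rho=\sum_i\nu_i(\xi_i\ge j_n)$.
For fixed $\rho>0$, the least entropy is $\rho b_n^2+O(1)$. It is attained by
giving each event $\{\xi_i\ge j_n\}$ probability $\rho/n$ and keeping the
conditional laws on that event and on its complement. This measure satisfies
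the constraint on $|\xi|$, because $j_n=O(b_n^2+\log n)$. Hence
$L_n(r)\to\lceil r\rceil$ for every noninteger $r>0$. The formula without
rounding would give $r$.
\end{exa}

\begin{exa}
Let $p_i=2^{-i}$ and $g=1_{(0,\infty)}$, which is concave. Then $\hat\theta_n$
is the observed richness. Take $t_n=b_n$, $c_n=0$ and $\mu_n=\log_2n$. The
letter $\lceil\log_2n\rceil+k$ has Poisson mean of order $2^{-k}$. For $s>0$
and any constant $c>0$,
$$
\sum_{k\ge0}\log\big(1+c2^{-k}e^{sb_n}\big)=\frac{s^2b_n^2}{2\log2}+O(b_n),
\qquad
\sum_{k\ge0}\log\big(1+e^{sb_n-c2^k}\big)=o(b_n^2).
$$
It follows that $b_n^{-2}\log\ee_\pi e^{sb_n^2S_n}\to(s\vee0)^2/(2\log2)$ for
every real $s$, so (A) holds. Since $M_n(\nu)\le\ee_\nu S_n$, inequality
(\ref{E1}) below gives $\liminf I_n^+(r)\ge(r^2\log2)/2$ for $r>0$. In the same
way $I_n^-(r)\to\infty$.

For the reverse bound, force $\xi_i=1$ for the first $rb_n+O(1)$ letters after
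$\log_2n$, and leave the other letters unchanged. This costs
$(r^2b_n^2\log2)/2+O(b_n)$ and satisfies the constraint on $|\xi|$. The rounding
loses at most $2/b_n$, because $|X_i|\le1/b_n$. Therefore
$$
\lim_{n\to\infty}\frac1{b_n^2}\log\pp\big(|\hat\theta_n-\log_2n|>rb_n\big)
=-\frac{r^2\log2}2
$$
for every scale satisfying (\ref{bn}), and only overestimation contributes.
\end{exa}

\begin{exa}
Let $g(x)=x^\alpha$ with $\alpha>1$. Let $\mathbf P_n$ be any distributions
for which $np_{n,1}$ is bounded away from zero and infinity. Choose
$\mu_n,c_n,s_n,t_n$ as in Corollary \ref{cor2}, and put
$$
\tau_n=n^\alpha t_n,\qquad
\gamma_n=\frac{\tau_n^{1/\alpha}\log\tau_n}{\alpha b_n^2}.
$$
We claim that if $\gamma_n\to\gamma\in(0,\infty]$, then for $r>0$,
\begin{equation}\label{hill}
\lim_{n\to\infty}\frac1{b_n^2}\log\pp\big(\hat\theta_n-\mu_n>rt_n\big)
=-\min_{0\le y\le r}\Big\{\frac{(r-y)^2}2+\gamma y^{1/\alpha}\Big\},
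\end{equation}
with $\infty\cdot0=0$, while the lower tail has rate $r^2/2$.

Put $\zeta_n=\sum_i(np_{n,i})^2$. Then
$$
n^{2\alpha}s_n^2=\min_c\sum_i\Var(\xi_i^\alpha-c\xi_i)\asymp\zeta_n .
$$
The upper bound follows by taking $c=1$. The lower bound holds because
$j^\alpha$ is not affine on $\{0,1,2\}$. Thus
$\tau_n\asymp b_n\sqrt{\zeta_n}\to\infty$. Uniformly in $i$ we have
$\tau_nX_i=\xi_i^\alpha+O(1+\xi_i)$, and for $j\ge2$,
$$
\frac{C^{-j}}{j!}\le\sum_i\pi_i(j)\le\zeta_n\frac{C^j}{j!}.
$$
Since $\log\zeta_n=O(\log\tau_n)$, Stirling's formula gives (\ref{J}) with
$J_+(x)=\gamma x^{1/\alpha}$ and $J_-(x)=\infty$.

Next, $\gamma>0$ implies $b_n^2=O(\tau_n^{1/\alpha}\log\tau_n)=o(\tau_n)$.
Hence $|X_i|>\eta b_n^{-2}$ forces $\xi_i\ge j_n$ for some $j_n\to\infty$. For
large $j$, the ratio $((j^\alpha/\tau_n)\wedge\delta)/(j\log j)$ is largest at
$j=(\delta\tau_n)^{1/\alpha}$. Therefore, on $\{\xi_i=j\}$ with $j\ge j_n$,
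$$
Kb_n^2(|X_i|\wedge\delta)\le CK\delta^{1-1/\alpha}j\log j\le\tfrac12j\log j
$$
if $\delta$ is small. The left side of (\ref{Lin}) is then at most
$C\sum_{j\ge j_n}j^{2\alpha}j^{j/2}C^j/j!$, which tends to zero. The claim
follows from Corollary \ref{cor2}.

Now suppose $\gamma_n\to0$. Fix $x>0$ and let
$j=\lceil(x\tau_n)^{1/\alpha}\rceil$. Each of the values $0,j,2j$ of $\xi_1$
has probability $e^{-o(b_n^2)}$. The second difference of $X_1$ at these values
is at least $(2^\alpha-2)x$, for every choice of $c_n$. By Lemma \ref{lem1} and
Theorem \ref{thm2}, the normalized estimator is not exponentially tight.

Passing to subsequences, we conclude that $(\hat\theta_n-\mu_n)/t_n$ satisfies
the moderate deviation principle with rate $r^2/2$ if and only if
$\gamma_n\to\infty$. For Simpson's index under the uniform law on $n$ letters,
this means $b_n^2=o(n^{1/3}\log^{4/3}n)$.

Finally, $\mu_n\ge n^{1-\alpha}$ and $\zeta_n=O(n)$, so $t_n/\mu_n\to0$. Let
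$f(x)$ be any of
$$
\frac{x-1}{1-\alpha},\qquad\frac{\log x}{1-\alpha},\qquad x^{1/(1-\alpha)}.
$$
Then $f(\hat\theta_n)$ is the plug-in estimator of Tsallis entropy, R\'enyi
entropy or the Hill number. Since $f$ is decreasing and
$f(\mu_n+rt_n)-f(\mu_n)\sim rt_nf'(\mu_n)$, the variable
$(f(\hat\theta_n)-f(\mu_n))/(t_n|f'(\mu_n)|)$ has the same two rates, with the
tails exchanged.
\end{exa}

\section{Proofs of main results}

We write $u=b_n^2$, $\lambda_i=np_{n,i}$, $\Delta=\lceil\sqrt{nu}\,\rceil$ and
$S=S_n$. We identify $\pp$ with $\pi(\,\cdot\mid|\xi|=n)$. Moments without a
subscript are taken under $\pi$. The constant $C$ may change from line to line.

We use three standard properties of relative entropy. For any probability
measures $\nu$ and $\pi$,
\begin{gather}
\ee_\nu f\le H(\nu|\pi)+\log\ee_\pi e^f,\label{E1}\\
\nu(E)\log\frac1{\pi(E)}\le H(\nu|\pi)+\log2.\label{E2}
\end{gather}
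If $\pi$ is a product measure and $\nu$ is the product of the marginals of
$\tilde\nu$, then
\begin{equation}\label{E3}
H(\tilde\nu|\pi)=H(\tilde\nu|\nu)+H(\nu|\pi).
\end{equation}

We also need two facts about Poisson laws. By Stirling's formula, if
$\lambda\asymp n$ and $j-\lambda=O(\Delta)$, then
\begin{equation}\label{St}
e^{-\lambda}\frac{\lambda^j}{j!}
=\frac1{\sqrt n}\exp\Big\{-\frac{(j-\lambda)^2}{2\lambda}+o(u)\Big\}.
\end{equation}
Next, let $\psi_L(y)=\min\{y^2/L,|y|\}$ with $L\ge1$. For every product measure
$\nu$,
\begin{equation}\label{light}
\sum_{i:\lambda_i\le L}\ee_\nu\psi_L(\xi_i-\lambda_i)\le8H(\nu|\pi)+Cn/L .
\end{equation}
Indeed, $Y=\xi_i-\lambda_i$ satisfies $\ee[Y^2e^{\psi_L(Y)/8}]\le C\lambda_i$.
For $\lambda_i<1$ this follows by direct summation. For $1\le\lambda_i\le L$ it
follows from the Cauchy--Schwarz inequality and Bernstein's bound
$\pi(\psi_{\lambda_i}(Y)\ge s)\le2e^{-3s/8}$. Hence
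$\log\ee e^{\psi_L(Y)/8}\le C\lambda_i/L$, and (\ref{E1}) gives (\ref{light}).

The first lemma passes from a sum to its terms. The splitting used in its proof
is that of Montgomery-Smith \cite{MS}.

\begin{lem}\label{lem1}
Let $Z_i$ be independent with median zero, with almost surely finitely many of
them nonzero. Put $\Gamma(Z)=\sum_i\min\{uZ_i^2,|Z_i|\}$. For all $a\in\rr$ and
$x>0$,
$$
\Pr\big(\Gamma(Z)>2x+8x^2\big)\le4\cdot11^{\lceil u\rceil}
\Pr\Big(\Big|\sum_iZ_i-a\Big|>\frac x2\Big).
$$
In particular, {\rm(A)} implies that $\Gamma(X)$ and $\max_i|X_i|$ are
exponentially tight under $\pi$.
\end{lem}

\begin{proof}
Let $Z'$ be an independent copy of $Z$. Given $Z$, the events
$\{|Z_i-Z_i'|\ge|Z_i|\}$ are independent and have probability at least $1/2$.
Hence $\Gamma(Z-Z')\ge\Gamma(Z)/2$ with conditional probability at least $1/2$.

Now condition on the numbers $|Z_i-Z_i'|$, and arrange them as
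$z_1\ge z_2\ge\cdots$. Their signs are independent and symmetric. Put
$k=\lceil u\rceil$, $A=\sum_{l\le k}z_l$ and $B^2=k\sum_{l>k}z_l^2$, so that
$\Gamma(Z-Z')\le A+B^2$. The signed sum is at least $A$ with probability at
least $2^{-k-1}$. Each residue class of indices modulo $k$ has sum of squares
at least $B^2/k^2$. By the Paley--Zygmund inequality, its signed sum is at
least $B/(2k)$ with probability at least $3/32$. Thus
$\sum_i(Z_i-Z_i')\ge\max\{A,B/2\}$ with probability at least $11^{-k}$.

If $\Gamma(Z-Z')>x+4x^2$, this maximum exceeds $x$. It remains to note that
$\Pr(\sum_i(Z_i-Z_i')>x)\le2\Pr(|\sum_iZ_i-a|>x/2)$.
\end{proof}

The next lemma is an entropy form of Gurvits' inequality \cite{Gu}; see also
\cite{AO}. The inequality states that if $f(z_1,\dots,z_m)$ is a product ofaffine forms with nonnegative coefficients, then the coefficient of
$z_1\cdots z_m$ satisfies
\begin{equation}\label{Gur}
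[z_1\cdots z_m]f\ \ge\ e^{-m}\inf_{z_1,\dots,z_m>0}\frac{f(z)}{z_1\cdots z_m}.
\end{equation}
We recall the reason. Such an $f$ is real stable or zero. This class is
preserved by $f\mapsto\partial_mf|_{z_m=0}$ and by giving real values to
variables. A real-rooted polynomial $q$ with nonnegative coefficients satisfies
$q'(0)\ge e^{-1}\inf_{z>0}q(z)/z$, since $q(z)\le q(0)e^{zq'(0)/q(0)}$ when
$q(0)>0$. Induction gives (\ref{Gur}).

\begin{lem}\label{lem2}
Let $\rho_1,\rho_2,\dots$ be probability measures on $\{0,1,\dots,m\}$ such that
$\sum_i\rho_i(l)\le1$ for $1\le l\le m$. Put $\rho=\bigotimes_i\rho_i$. There is
a law $\tilde\rho$ with marginals $\rho_i$, under which no nonzero label occurs
twice, such that $H(\tilde\rho|\rho)\le m$.
\end{lem}

\begin{proof}
First suppose that there are finitely many $i$ and that $\sum_i\rho_i(l)=1$ for
$l\ge1$. Let $\mathcal M$ be the set of label sequences $(l_i)$ in which each
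nonzero label occurs exactly once. For real numbers $v_{il}$, put $z_0=1$ and
$f(z)=\prod_i\sum_{l=0}^m\rho_i(l)e^{v_{il}}z_l$. By the weighted
arithmetic--geometric mean inequality,
$f(z)\ge z_1\cdots z_m\exp\{\sum_{i,l}\rho_i(l)v_{il}\}$. Hence (\ref{Gur})
gives
$$
\ee_\rho\big[e^{\sum_iv_{il_i}};\mathcal M\big]=[z_1\cdots z_m]f
\ge\exp\Big\{\sum_{i,l}\rho_i(l)v_{il}-m\Big\}.
$$
In particular $\rho(\mathcal M)>0$. By the minimax theorem, the minimum of
$H(\tilde\rho|\rho)$ over laws on $\mathcal M$ with marginals $\rho_i$ equals
$$
\sup_v\Big\{\sum_{i,l}\rho_i(l)v_{il}
-\log\ee_\rho\big[e^{\sum_iv_{il_i}};\mathcal M\big]\Big\}\le m .
$$

In general, keep the first $k$ coordinates and add $m$ auxiliary ones. The
$l$th auxiliary coordinate equals $l$ with probability
$1-\sum_{i\le k}\rho_i(l)$, and equals $0$ otherwise. Apply the first part and
discard the auxiliary coordinates. This gives the required law for the first
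$k$ coordinates. Let $k\to\infty$ along a subsequence on which all
finite-dimensional marginals converge. The limit has the required properties,
since relative entropy is the supremum of its finite-dimensional versions.
\end{proof}

The next two lemmas prove the formula for the Poissonized statistic.

\begin{lem}\label{lem3}
Assume {\rm(A)}, and let $w_n'/w_n\to\infty$. For any $\eps,K>0$, the following
holds for all large $n$. If $\nu$ is a product measure with $H(\nu|\pi)\le Ku$
and $\ee_\nu||\xi|-n|\le w_n$, then
$$
\pi\big(S\ge M_n(\nu)-\eps,\ ||\xi|-n|\le w_n'\big)\ge e^{-H(\nu|\pi)-\eps u}.
$$
\end{lem}

\begin{proof}
We may assume $\eps\le1$. In this proof $C$ depends only on $K$ and on the
bounds in (A).

\emph{Step 1: a level with few exceedances.} By Lemma \ref{lem1} and
(\ref{E2}), $\nu(\Gamma(X)>C)\le1/4$. Under $\nu$, the variables
$\min\{uX_i^2,|X_i|,1\}$ are independent and lie in $[0,1]$. The variance of
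their sum is therefore at most its mean, and Chebyshev's inequality gives
\begin{equation}\label{mean}
\sum_i\ee_\nu\min\{uX_i^2,|X_i|,1\}\le C_0,
\end{equation}
where $C_0$ has the same dependence as $C$.

Fix a small $\eta\in(0,1)$, and put $\delta_0=\eta e^{-2C_0/\eta}$. For large $n$
we have $\delta_0\ge1/u$, so (\ref{mean}) implies
$\int_{\delta_0}^\eta(R_\nu^++R_\nu^-)\,dx\le C_0$. Since
$\int_{\delta_0}^\eta\eta x^{-1}dx=2C_0$, some $\delta\in[\delta_0,\eta]$
satisfies $\delta(R_\nu^+(\delta)+R_\nu^-(\delta))\le\eta$. Put
$$
m=\lfloor R_\nu^+(\delta)\rfloor+\lceil R_\nu^-(\delta)\rceil .
$$
Then $(m+1)\delta\le3\eta$. In particular $m\le3\eta/\delta_0$, uniformly in $n$
and $\nu$.

\emph{Step 2: rounding.} Attach an independent uniform variable to each letter,
so that atoms of $\nu_i$ can be split. The pairs consisting of a letter $i$ and
an outcome with $X_i>\delta$ have total mass $R_\nu^+(\delta)$. Starting from
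the largest values of $X_i$, cut off $\lfloor R_\nu^+(\delta)\rfloor$
consecutive portions of mass one. Starting from the most negative values, cut
all the pairs with $X_i<-\delta$ into $\lceil R_\nu^-(\delta)\rceil$ consecutive
portions of mass one, the last being possibly smaller. Label these portions
$1,\dots,m$, and give all other pairs the label $0$.

Let $\rho_i$ be the law of the label of letter $i$ under $\nu_i$. Draw the labels
from the law in Lemma \ref{lem2}. Given the labels, draw the $\xi_i$
independently from the corresponding conditional laws of $\nu_i$. The resulting
law $\tilde\nu$ has marginals $\nu_i$, and by (\ref{E3}),
\begin{equation}\label{ent}
H(\tilde\nu|\nu)\le m,\qquad H(\tilde\nu|\pi)\le H(\nu|\pi)+m .
\end{equation}
Under $\tilde\nu$ each portion is used at most once. A portion of mass one is
used once on average, and hence exactly once. So $\tilde\nu$-almost surely, for
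all $x\ge\delta$,
$$
\#\{i:X_i>x\}\ge\lfloor R_\nu^+(x)\rfloor,\qquad
\#\{i:X_i<-x\}\le\lceil R_\nu^-(x)\rceil .
$$
Put $\bar X_i=(-\delta)\vee(X_i\wedge\delta)$. We have
$\sum_i\ee_\nu\bar X_i=\int_0^\delta(R_\nu^+-R_\nu^-)\,dx$ and
$$
\sum_i(X_i-\bar X_i)=\int_\delta^\infty
\big(\#\{i:X_i>x\}-\#\{i:X_i<-x\}\big)dx .
$$
It follows that
\begin{equation}\label{as}
S\ge M_n(\nu)+\sum_i(\bar X_i-\ee_\nu\bar X_i)
\qquad\tilde\nu\text{-almost surely}.
\end{equation}

\emph{Step 3: concentration.} By (\ref{mean}),
$\sum_i\ee_\nu\bar X_i^2\le C_0\delta$. By Bernstein's inequality, the sum in
(\ref{as}) is less than $-\eps$ with $\nu$-probability at most
$e^{-\eps^2/(C\delta)}$. By (\ref{E2}) and (\ref{ent}), the same event has
$\tilde\nu$-probability at most
$$
C(m+1)\delta/\eps^2\le3C\eta/\eps^2 .
$$
Also $\nu(||\xi|-n|>w_n')\le w_n/w_n'\to0$. Since $m$ is bounded, (\ref{E2})
shows that this event has $\tilde\nu$-probability $o(1)$.

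Thus the event $E$ in the statement satisfies
$\tilde\nu(E)\ge1-3C\eta/\eps^2-o(1)$. One more use of (\ref{E2}) gives
$$
\log\frac1{\pi(E)}\le\frac{H(\nu|\pi)+m+\log2}{1-3C\eta/\eps^2-o(1)} .
$$
The lemma follows by taking $\eta$ small enough.
\end{proof}

\begin{lem}\label{lem4}
Assume {\rm(A)}, and put $E_r=\{S\ge r,\ ||\xi|-n|\le\sqrt n\}$. For any
$\eps,K>0$, for all large $n$ and all $r$ with $\pi(E_r)\ge e^{-Ku}$,
$$
I_n(r-\eps)\le\frac1u\log\frac1{\pi(E_r)}+\eps .
$$
\end{lem}

\begin{proof}
By (\ref{w}), we can choose $L$ with $n\log u/u\ll L\ll w_n^2/u$. Call a letter
heavy if $\lambda_i>L$. There are at most $n/L=o(u/\log u)$ heavy letters. By
Lemma \ref{lem1} and Bernstein's inequality, there is $C_1\ge1$ such that the
conditions
$$
\Gamma(X)\le C_1,\qquad
|\xi_i-\lambda_i|\le C_1u\sqrt{\lambda_i}\quad\text{for all heavy }i
$$
fail with $\pi$-probability at most $e^{-Ku}/2$. Intersect $E_r$ with these
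conditions, and fix $\delta=\eps/(C_1+2)$. On the intersection,
$\max_i|X_i|\le C_1$, and at most $C_1/\delta$ letters have $|X_i|>\delta$.

Let $x_l=\delta+l\delta^2$ for $l\ge0$. Partition the intersection according to
the numbers
$$
\#\{i:X_i>x_l\}\quad\text{and}\quad\#\{i:X_i<-x_l\},\qquad l\ge0,
$$
and according to $\lfloor(\xi_i-\lambda_i)/\sqrt{\lambda_i}\rfloor$ for all heavy
$i$. The first family takes boundedly many values, and the second takes
$e^{o(u)}$ values. Hence some part $E'$ satisfies
$\pi(E')\ge e^{-o(u)}\pi(E_r)$. Let $\nu$ be the product of the marginals of
$\pi(\,\cdot\mid E')$. By (\ref{E3}),
$$
H(\nu|\pi)\le\log\frac1{\pi(E')}\le\log\frac1{\pi(E_r)}+o(u).
$$

Means of additive statistics depend only on the marginals. Therefore
$\ee_\nu S\ge r$ and $|\ee_\nu|\xi|-n|\le\sqrt n$. For the same reason, the
nonincreasing functions $R_\nu^\pm$ take integer values at every $x_l$.
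Together they are nonconstant on at most $C_1/\delta$ of the intervals
$[x_l,x_{l+1}]$. On the other intervals the rounding has no effect. Hence
$$
M_n(\nu)\ge\ee_\nu S-2\delta-(C_1/\delta)\delta^2\ge r-\eps .
$$

It remains to check the constraint on $|\xi|$. Under $\nu$, a heavy count lies in
an interval of length $\sqrt{\lambda_i}$. So the heavy counts have total
variance at most $n$. For the other letters, split $\xi_i-\lambda_i$ according
as its absolute value is at most $L$ or larger. By (\ref{light}), the first
parts have total variance $O(Lu)$, and the second parts have total absolute
mean $O(u)$. Thus
$$
\ee_\nu\big||\xi|-n\big|\le2\sqrt n+O\big(\sqrt{Lu}+u\big)=o(w_n).
$$
So $\nu$ is admissible in the definition of $I_n(r-\eps)$.
\end{proof}

We now return to a fixed sample size.

\begin{lem}\label{lem5}
Assume {\rm(A)} and {\rm(B)}, and let $0\le w_n'=o(\Delta)$. For any
$\eps,K>0$, for all large $n$ and all $r$,
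\begin{align}
\pp(S\ge r+\eps)&\le e^{\eps u}\pi\big(S\ge r,\ ||\xi|-n|\le\sqrt n\big)
+e^{-Ku},\label{dp1}\\
\pi\big(S\ge r+\eps,\ ||\xi|-n|\le w_n'\big)&\le e^{\eps u}\pp(S\ge r)
+e^{-Ku}.\label{dp2}
\end{align}
\end{lem}

\begin{proof}
By a subsequence argument, it suffices to consider the following two cases.
Recall that $\pi(|\xi|=n)\asymp n^{-1/2}$.

\emph{Case 1: $p_{n,1}$ is bounded away from zero.} For large $C$, the event
$|\xi_1-\lambda_1|>C\Delta$ has probability at most $e^{-Ku}$ under both $\pp$
and $\pi$. Discard it. Fix the other counts, and put $j=n-\sum_{i\ge2}\xi_i$.
Only values $j=\lambda_1+O(\Delta)$ contribute to the left sides.

Moving $\xi_1$ from $j$ by at most $w_n'\vee\sqrt n$ changes $S$ by $o(1)$, by
(B). It changes $\pi_1(\xi_1)$ by a factor $e^{o(u)}$, by (\ref{St}). The window
in (\ref{dp1}) contains at least $\sqrt n$ values of $\xi_1$. The window in
(\ref{dp2}) contains at most $\Delta=\sqrt n\,e^{o(u)}$ values. Summing over the
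other counts proves both inequalities.

\emph{Case 2: $p_{n,1}\to0$.} We shall adjust the sample size within a small
group of letters whose contribution is negligible. Note first that if an event
$E$ does not depend on a set of letters of total probability $q$, then
\begin{equation}\label{dens}
\pp(E)\le Cq^{-1/2}\pi(E).
\end{equation}
Indeed, the total count of those letters has point probabilities at most
$C(nq)^{-1/2}$.

Fix a large integer $N$. Choose disjoint sets of letters $B_1,\dots,B_{2N}$, each
of probability $(1+o(1))/(4N)$. Let $V_k$ be $\sum_{i\in B_k}X_i$ minus its
median, and let $Y_k=\sum_{i\in B_k}(\xi_i-\lambda_i)$. Apply Lemma \ref{lem1} to
the $V_k$ together with the median-centered sum over the remaining letters.
Since $\sum_k|V_k|\le\Gamma(V)+2N/u$, the sum $\sum_k|V_k|$ is exponentially
tight, with asymptotic bounds that do not depend on $N$. By (\ref{St}) and
Bernstein's inequality,
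$\pi(\sum_kY_k^2>C_1\Delta^2/N)\le e^{-(2C_1-o(1))u}$ for fixed $C_1$ and $N$.
Hence there is $C_1$, independent of $N$, such that
$$
\Omega=\Big\{\sum_k|V_k|\le C_1,\ \ \sum_kY_k^2\le C_1\Delta^2/N\Big\}
$$
satisfies $\pi(\Omega^c)\le e^{-(K+1)u}$ for large $n$. By (\ref{dens}),
$\pp(\Omega^c)\le e^{-Ku}$.

Choose $q_k\ge0$ such that
$$
\pi(|V_k|>q_k)\le e^{-38C_1u/N}\le\pi(|V_k|\ge q_k).
$$
By independence, $\pi(\sum_k|V_k|\ge\sum_kq_k)\ge e^{-76C_1u}$. Hence
$\sum_kq_k\le C_2$ for large $n$, where $C_2$ does not depend on $N$. We now
require $N\ge40(C_1+C_2)/\eps$.

Call $k\le N$ good if $q_{2k-1},q_{2k}\le4C_2/N$. For good $k$, let
$$
F_k=\Big\{S-V_{2k-1}-V_{2k}\ge r+\frac\eps2,\ \
\big||\xi|-n-Y_{2k-1}-Y_{2k}\big|\le\frac{5\sqrt{C_1}\,\Delta}N\Big\}.
$$
This event does not depend on the letters in $B_{2k-1}\cup B_{2k}$. At most $N/4$
of the pairs $(2k-1,2k)$ fail to be good. On $\Omega$, at most $N/4$ pairs
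contain an index with $|V_l|>4C_1/N$, and at most $N/4$ contain an index with
$|Y_l|>2\sqrt{C_1}\Delta/N$. Some pair avoids all three exceptions, so
\begin{equation}\label{cover}
\Omega\cap\big\{S\ge r+\eps,\ ||\xi|-n|\le w_n'\big\}
\subset\bigcup_{k\text{ good}}F_k .
\end{equation}

Fix a good $k$, a configuration of the letters outside $B_{2k-1}\cup B_{2k}$
that lies in $F_k$, and an integer $n'$ with $|n'-n|\le\sqrt n$. The condition
$|\xi|=n'$ prescribes a value of $Y_{2k-1}+Y_{2k}$ of modulus at most
$6\sqrt{C_1}\Delta/N$. By (\ref{St}), this value has probability at least
$n^{-1/2}e^{-37C_1u/N}$. The probability that it occurs together with
$|V_{2k-1}|>q_{2k-1}$ is at most $C\sqrt{N/n}\,e^{-38C_1u/N}$. This follows by
conditioning on the letters in $B_{2k-1}$ and bounding the point probabilities
of $Y_{2k}$. The same bound holds with the two blocks exchanged. Since
$q_{2k-1}+q_{2k}\le\eps/2$, we obtain for large $n$
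\begin{equation}\label{fill}
\pi(S\ge r,\ |\xi|=n')\ge\frac1{2\sqrt n}\,e^{-37C_1u/N}\pi(F_k).
\end{equation}
Taking $n'=n$ and using (\ref{cover}) gives (\ref{dp2}). To get (\ref{dp1}), apply
(\ref{cover}) under $\pp$, bound $\pp(F_k)$ by $C\sqrt N\pi(F_k)$ using
(\ref{dens}), and sum (\ref{fill}) over $n'$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
We may assume $\eps\le1$. Choose $w_n'$ with $w_n\ll w_n'\ll\Delta$. We apply
Lemmas \ref{lem3}--\ref{lem5} with $\eps/4$ and $K+2$ in place of $\eps$ and $K$.

If $L_n(r)<K$, then (\ref{dp1}) gives
$\pi(E_{r-\eps/4})\ge e^{-(L_n(r)+\eps/2)u}$. By Lemma \ref{lem4},
$I_n(r-\eps)\le L_n(r)+\eps$. This proves the left inequality in (\ref{main}).

If $I_n(r+\eps)<K$, choose an admissible $\nu$ with $M_n(\nu)\ge r+\eps$ and
$H(\nu|\pi)\le(I_n(r+\eps)+\eps/4)u$. Lemma \ref{lem3} and (\ref{dp2}) give
$\pp(S\ge r)\ge e^{-(I_n(r+\eps)+\eps)u}$. This proves the right inequality.

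Finally, assume (A), let each $g_n$ be concave or convex, and let $p_{n,1}$ be
bounded away from zero. Regard $X_1$ as a function of $\xi_1$. For each fixed
integer $k$, the interval $[\lambda_1+k\Delta,\lambda_1+(k+\frac12)\Delta]$ has
$\pi_1$-probability $e^{-O(u)}$. By Lemma \ref{lem1}, it contains a point at
which $X_1=O(1)$. The chord between the points in two consecutive such intervals
has slope $O(1/\Delta)$. The increments of $X_1$ are monotone, so they are
$O(1/\Delta)$ throughout any range $\lambda_1+O(\Delta)$. This gives (B).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
If (A) holds, then (\ref{dp1}), applied to $S$ and $-S$, shows that the estimator
is exponentially tight. For the converse we have to construct $c_n$. We write
$O_e(1)$ for an exponentially tight sequence. This property is preserved by
finite sums, and by changes of measure with density at most $e^{O(u)}$.

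Split the alphabet into three sets $B_1,B_2,B_3$ whose probabilities tend to
$1/3$. Choose integers $n_k=\sum_{i\in B_k}\lambda_i+O(1)$ with sum $n$. For
integers $y\ge-n_k$, let $G_k(y)$ have the conditional law of
$$
\frac1{t_n}\Big(\sum_{i\in B_k}g_n(\xi_i/n)-\frac{\mu_n}3\Big)
\quad\text{given}\quad\sum_{i\in B_k}\xi_i=n_k+y .
$$
Take all these variables to be independent. Call a random vector in
$\mathbb Z^l$, independent of them, \emph{spread} if it is bounded by $O(\Delta)$
and its point probabilities are at most $e^{O(u)}\Delta^{-l}$. By (\ref{St}), the
law of a spread pair $(y,z)$ is at most $e^{O(u)}$ times the law under $\pp$ of
the first two centered block totals. The hypothesis therefore gives
\begin{equation}\label{three}
G_1(y)+G_2(z)+G_3(-y-z)=O_e(1)\quad\text{for every spread pair }(y,z).
\end{equation}

Let $h=O(\Delta)$ be a deterministic integer. Apply (\ref{three}) to $(y+h,z)$ and
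to $(y,z+h)$, and subtract. Doing the same with the roles of $B_2$ and $B_3$
exchanged, we get
\begin{equation}\label{incr}
G_1(y+h)-G_1(y)=G_k(z+h)-G_k(z)+O_e(1),\qquad k=2,3 .
\end{equation}
This holds for every sequence $h=O(\Delta)$, and hence uniformly for
$|h|\le C\Delta$. Let $z_0$ be uniform on $\{0,\dots,\Delta\}$ and independent of
everything else. Let $\phi(h)$ be a median of $G_2(z_0+h)-G_2(z_0)$. For $k=2$ and
$z=z_0$, the two increments in (\ref{incr}) are independent. So we may replace
the second one by its median. Using (\ref{incr}) once more, we find that for
every spread $y$,
\begin{equation}\label{phi}
G_k(y+h)-G_k(y)=\phi(h)+O_e(1),\qquad k=1,2,3,
\end{equation}
uniformly for $|h|\le C\Delta$.

Applying (\ref{phi}) at $y$ and at $y+h$ shows that
$\phi(h+h')=\phi(h)+\phi(h')+O(1)$ for $h,h'=O(\Delta)$. We now use the doubling
argument of Hyers \cite{Hy}. Put $\kappa=\phi(\Delta)/\Delta$ and
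$\chi(h)=\phi(h)-\kappa h$. Then
$$
\chi(h+\Delta)=\chi(h)+O(1),\qquad\chi(2h)=2\chi(h)+O(1).
$$
If $h\in[0,\Delta]$, one of $2h$ and $2h-\Delta$ lies in $[0,\Delta]$. Taking $h$
to maximize $|\chi|$ on this interval, we see that the maximum is $O(1)$. Hence
$\chi(h)=O(1)$ for all $h=O(\Delta)$.

Put $\tilde G_k(y)=G_k(y)-\kappa y$. By (\ref{phi}),
$\tilde G_k(y+h)-\tilde G_k(y)=O_e(1)$ uniformly for $|h|\le C\Delta$. Take $y$
and $h$ independent and uniform on the integers of $[-C\Delta,C\Delta]$ and
$[-2C\Delta,2C\Delta]$. For large $C$, the law of any given spread pair is at most
$e^{O(u)}$ times that of $(y,y+h)$. In particular,
$\tilde G_k(y)-\tilde G_k(z_0)=O_e(1)$ for every spread $y$.

Let $m_k$ be a median of $\tilde G_k(z_0)$. Given $y$ and $G_k(y)$, each of the
events $\tilde G_k(z_0)\ge m_k$ and $\tilde G_k(z_0)\le m_k$ has probability at
least $1/2-1/\Delta$. Consequently $\tilde G_k(y)=m_k+O_e(1)$ for every spread
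$y$. By (\ref{three}), $m_1+m_2+m_3=O(1)$.

Let $y_k$ be independent with the laws of $\sum_{i\in B_k}\xi_i-n_k$ under $\pi$.
With $c_n=\kappa t_n$, the law of $S$ under $\pi$ is that of
$\sum_k\tilde G_k(y_k)$. Given $K$, there is $C$ such that
$\max_k|y_k|>C\Delta$ has probability at most $e^{-Ku}$. Conditioned on the
complementary event, each $y_k$ is spread. This proves (A).
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor1}}]
The stated limit implies exponential tightness, and hence (A) by Theorem
\ref{thm2}. So Theorem \ref{thm1} applies to both tails in either direction of
the equivalence. The two-sided probability lies between the larger one-sided
probability and twice that. The assertion now follows from (\ref{main}) and the
continuity of $I$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor2}}]
It suffices to treat the upper tail. Write $J=J_+$, and let $I(r)$ be the minimum
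in the statement. It is continuous in $r$. By the choice of $\mu_n$, $c_n$ and
$t_n$,
$$
S=\sum_i(X_i-\ee X_i),\qquad u\sum_i\Var X_i=1,\qquad\sum_i\Cov(X_i,\xi_i)=0 .
$$
Fix a large $K$ and a small $\delta$ for which (\ref{Lin}) holds. Let
$\eta_n\to0$ so slowly that the left side of (\ref{Lin}), with $\eta=\eta_n$, is
$o(\eta_n^2)$. Put $\bar X_i=(-\delta)\vee(X_i\wedge\delta)$,
$X_i'=X_i1_{\{|X_i|\le\eta_n/u\}}$ and $X_i''=\bar X_i-X_i'$. Then
\begin{equation}\label{med}
\sum_i\ee\big(e^{Ku|X_i''|}-1\big)=o(u),\qquad
\sum_i\ee\big[|X_i-X_i'|+u(X_i-X_i')^2\big]=o(1).
\end{equation}
In particular $\sum_i\pi(|X_i|>\delta)\to0$. Since $u|X_i'|\le\eta_n$, Taylor's
formula gives, uniformly for bounded $s$,
\begin{equation}\label{gau}
\sum_i\log\ee e^{su(X_i'-\ee X_i')}=\frac{s^2u}2+o(u).
\end{equation}
Thus $\sum_i(X_i'-\ee X_i')$ and $\sum_i|X_i''|$ are exponentially tight. So is
$\max_i|X_i|$, by (\ref{J}). Since at most $\delta^{-1}\sum_i|X_i''|$ letters
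have $|X_i|>\delta$, condition (A) holds.

\emph{Lower bound for $I_n$.} Let $M_n(\nu)\ge r$ and $H(\nu|\pi)=vu$ with
$v=O(1)$. By (\ref{E1}) and (\ref{med}), $\sum_i\ee_\nu|X_i''|\le v/K+o(1)$. In
particular $m=\lfloor R_\nu^+(\delta)\rfloor$ is bounded. For $1\le l\le m$, let
$y_l$ be the length of $\{x>\delta:R_\nu^+(x)\ge l\}$. Put $y=\sum_ly_l$ and
$z=\sum_i(\ee_\nu X_i'-\ee X_i')$. By (\ref{M}),
\begin{equation}\label{rzy}
r\le z+y+v/K+o(1).
\end{equation}
Let $J_K=J\wedge K$ and $y_l'=y_l\wedge r$. With $\max\emptyset=0$, define
$$
f(x)=\max\{J_K(y_l'):\ x>y_l'+\delta/2\}.
$$
We have $R_\nu^+(y_l'+\delta/2)\ge l$, and $J_K$ is nondecreasing and
subadditive. Hence
$$
\sum_i\ee_\nu f(X_i)\ge\sum_lJ_K(y_l')\ge J_K(y\wedge r).
$$
The convergence in (\ref{J}) is locally uniform by monotonicity, and a finite $J$
is strictly increasing. Therefore
$$
\sum_i\ee\big(e^{uf(X_i)}-1\big)
\le\sum_le^{uJ_K(y_l')}R_\pi^+(y_l'+\delta/2)\to0 .
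$$
Apply (\ref{E1}) to $u\sum_i(sX_i'+f(X_i))$ with $s=r-y\wedge r$. Note that
$X_i'=0$ wherever $f(X_i)\ne0$. By (\ref{gau}) and (\ref{rzy}),
$$
v\ge sz-\frac{s^2}2+J_K(y\wedge r)-o(1)
\ge\frac{s^2}2+J_K(y\wedge r)-\frac{rv}K-o(1).
$$
Letting $K\to\infty$ gives $\liminf I_n(r)\ge I(r)$, for every choice of $w_n$.

\emph{Upper bound for $I_n$.} Fix $y\in[0,r]$ with $J(y)<\infty$, and put
$s=r-y$. Let $\nu_i^0$ have density proportional to
$e^{suX_i'}1_{\{|X_i|\le\delta\}}$ with respect to $\pi_i$. This density is at most
$2$ for large $n$. By (\ref{med}) it can be written as
$$
1+su(X_i-\ee X_i)+e_i,\qquad\sum_i\ee e_i^2=o(u).
$$
The Cauchy--Schwarz inequality now gives $\ee_{\nu^0}S=s+o(1)$ and
$\ee_{\nu^0}|\xi|=n+o(\Delta)$. Moreover $\Var_{\nu^0}|\xi|\le2n$, and
$H(\nu^0|\pi)=s^2u/2+o(u)$ by (\ref{gau}).

If $y=0$, take $\nu=\nu^0$. Otherwise assume $\delta<y$, and put
$$
q_i=\frac{\pi_i(X_i>y)}{R_\pi^+(y)},\qquad
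\nu_i=(1-q_i)\nu_i^0+q_i\,\pi_i(\,\cdot\mid X_i>y).
$$
The two components of $\nu_i$ have disjoint supports, and $\sum_iq_i=1$. So
$H(\nu|\pi)\le H(\nu^0|\pi)-\log R_\pi^+(y)$, and $R_\nu^+=1$ on $[\delta,y]$. In
both cases,
$$
H(\nu|\pi)\le\Big(\frac{s^2}2+J(y)+o(1)\Big)u,\qquad
M_n(\nu)\ge r-3\delta-o(1).
$$
When $y>0$, the measure $\nu$ is obtained from $\nu^0$ by redrawing letter $i$ with
probability $q_i$. By (\ref{light}) with $L=\lambda_1+n/u=o(n)$, this changes
$|\xi|$ in absolute mean by $O(\sqrt{Lu}+u)=o(\Delta)$. Hence $\nu$ is admissible
for a suitable $w_n$ satisfying (\ref{w}).

Theorem \ref{thm1} holds for every such $w_n$, and $\delta$ can be taken
arbitrarily small. The two bounds and the continuity of $I$ give the result.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
Lemmas \ref{lem1} and \ref{lem2} do not involve Poisson laws. In Lemmas \ref{lem3}
and \ref{lem4}, the Poisson laws and the condition $u=o(n)$ enter only through the
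statements about $|\xi|$ and about heavy letters. With those statements omitted,
Lemma \ref{lem4} gives the left inequality in (\ref{main}), and Lemma \ref{lem3}
gives the right one.
\end{proof}

\end{document}
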